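\documentclass{article}
\usepackage{algorithm,algorithmic,amsmath,amsthm,amssymb,float,fullpage,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Rey}{\mathit{Re}}
\newcommand{\ez}{\mathbf e_z}

\title{On the Reynolds number dependence of accelerated Picard iterations for the 3D Navier-Stokes equations: local convergence with adaptive depth and a nearly matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson acceleration (AA), nonlinear GMRES (NGMRES) and their blend AAg can make the Picard iteration for the steady Navier-Stokes equations converge where it is not contractive. We determine, up to logarithmic factors, how the worst-case local cost of such acceleration grows with the Reynolds number $\Rey$ in three dimensions. Consider a nonsingular $W^{2,\infty}$ solution in a Lipschitz domain, define $\Rey$ by its $W^{2,\infty}$ norm, and suppose the inverse Jacobian is bounded by a power of $\Rey$. We prove that a safeguarded AAg method with adaptive depth converges from a ball whose radius is an inverse power of $\Rey$, and halves the nonlinear residual within $O(\Rey\log^3\Rey)$ Picard solves. Neither small data nor bounded coefficients are assumed. Rigid rotation in a periodic pipe satisfies these hypotheses, and shows that the exponent is optimal: from suitable initial guesses arbitrarily near this solution, our method and every extrapolation of the Picard iteration with bounded coefficients need at least $c\,\Rey/\log^4\Rey$ solves to halve the residual.
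\end{abstract}

\section{Introduction}

Extrapolation methods such as AA \cite{And,WN} and NGMRES \cite{WO} have become standard tools for improving nonlinear solvers. The Picard iteration $u\mapsto q(u)$ for the steady Navier-Stokes equations (NSE) $g(u)=0$ is one of their best studied applications, and one where they often turn a divergent iteration into a convergent one.

This paper asks how much extrapolation is needed at a given Reynolds number. The question comes from the work of He and Rebholz \cite{HR} on AAg, a method proposed in \cite{He}. With $\tilde u_{j+1}=q(u_j)$, a step of depth $m$ is
\[
u_{k+1}=\sum_{j=k-m+1}^{k+1}\alpha_j\tilde u_j,\qquad\text{where $\alpha$ minimizes }\Big\|\sum_j\alpha_jg(\tilde u_j)\Big\|_{V'}\text{ subject to }\sum_j\alpha_j=1 .
\]
For small data and bounded coefficients, they prove that the minimum value, written $\gamma_{k+1}\|g(u_k)\|_{V'}$, bounds the next residual up to higher order terms, and they use it to adapt the depth. Their computations lie far outside the small data regime. For a 3D cavity at Reynolds number 1500, depths 1 and 5 fail, and they observe that $m$ has to be large before the first order term becomes small. Their analysis leaves open both the large data case and the size of this threshold.

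The theory of AA includes local convergence for contractions under a coefficient bound \cite{TK}, one-step estimates in terms of the optimization gain \cite{PRX,PR21}, and local convergence of restarted and adaptive versions for finite dimensional contractive problems \cite{CDLS}. Without safeguards, AA of depth two or more can diverge even for smooth contractions \cite{QLD}. For NGMRES, one-step estimates are known for the NSE with small data \cite{HRn} and for general noncontractive iterations with bounded coefficients \cite{HRX}. In the one-step estimates the gain is an a posteriori quantity, so they do not give an iteration count in terms of $\Rey$.

A first guess at that count comes from linear theory. Krylov methods for compact perturbations of the identity converge rapidly after a delay governed by the number of large singular values \cite{Nev,Mor}; see \cite{MGSS} for a related study of frequency dependence in Helmholtz problems. For the Picard derivative $q'(u^*)$, the energy inequality and Weyl's law bound this number by $O(\Rey^{3/2})$. This is the number of cells at the dissipation scale $\Rey^{-1/2}$, familiar from estimates of attractor dimension \cite{CFT}.

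We show that the correct exponent is $1$. Our setting is a nonsingular solution $u^*\in W^{2,\infty}$ in a 3D Lipschitz domain, with $\Rey$ based on the $W^{2,\infty}$ norm of $u^*$, and with $\Gamma$ denoting the scaled norm of the inverse Jacobian. First, in a suitable norm, $q'(u^*)$ is a strong contraction on a subspace of codimension $O(\Rey\log^2\Rey)$. The reason is that an Oseen solve also smooths along streamlines, so that one should count tubes instead of cells. Second, a safeguarded AAg method whose depth is selected by $\gamma_{k+1}$ converges from a ball of radius $(\Gamma\Rey)^{-C}$, and halves the residual within
\[
C\,\Rey\,\log^2\Rey\,\log(\Gamma\Rey)
\]
Picard solves (Theorem \ref{upper}). Third, for rigid rotation in a periodic pipe, where $\Gamma=1$, halving the residual can take $c\,\Rey/\log^4\Rey$ solves (Theorem \ref{lower}). This lower bound holds for our method. It also holds for AA, NGMRES and AAg with any depth rule, relaxation and optimization norm, as long as their coefficients stay bounded. We know of no earlier bounds, upper or lower, that identify this exponent.

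Several of our tools are borrowed. The safeguards combine regularization \cite{SAB}, control of conditioning as in \cite{PR23}, and the orthogonalization used in finite difference Krylov methods. From the analysis of the latter \cite{Bro} we take the device of treating secant data as exact for a nearby linear operator. Lemma \ref{poly} follows Nevanlinna's treatment of a small operator plus one of low rank \cite{Nev}. The lower bound uses classical inertial waves \cite{CK,Gre} and Bang's choice of signs \cite{Bang}.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:up} gives the algorithm and its convergence analysis, section \ref{sec:low} proves the lower bound, and section \ref{sec:con} concludes. The two longest computations are in the Appendix.

\section{Notation and Preliminaries}\label{sec:pre}

Let $\Omega$ be a Lipschitz domain with nonempty boundary in the torus $(\mathbb R/2\pi\mathbb Z)^3$. This covers periodic pipes and, after a dilation, all bounded Lipschitz domains in $\mathbb R^3$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $\|\cdot\|_B$ for the $L^2(B)$ norm, and $(\cdot,\cdot)$ for the $L^2$ product and dual pairings. The space
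$V=\{v\in H_0^1(\Omega)^3:\nabla\cdot v=0\}$
has norm $\|\nabla v\|$, and
\[
(v\cdot\nabla w,w)=0,\qquad \|v\cdot\nabla w\|_{V'}\le M\|\nabla v\|\|\nabla w\|\qquad(v,w\in V).
\]
The first identity holds for any divergence-free $v\in H^1$. With $d(x)=\min\{1,\operatorname{dist}(x,\partial\Omega)\}$, we use three standard facts about Lipschitz domains \cite{GR,Nec}:
\begin{equation}\label{lip}
|\{d<t\}|\le Ct,\qquad \|v/d\|\le C\|\nabla v\|\quad(v\in H_0^1),\qquad \|p\|\le C\|\nabla p\|_{H^{-1}}\quad\Big(\int_\Omega p=0\Big).
\end{equation}
Positive constants $c,C$ depend only on $\Omega$.

\subsection{NSE preliminaries}

Let $u^*\in W^{2,\infty}(\Omega)^3$ solve
\[
-\nu\Delta u+u\cdot\nabla u+\nabla p=f,\qquad\nabla\cdot u=0,
\]
with Dirichlet data that need not vanish. The divergence-free fields with these boundary values form the set $u^*+V$, and all iterates, including the initial guess, lie in it. Rescaling $(u,\nu,f)$ to $(u/U,\nu/U,f/U^2)$, we assume throughout that
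\begin{equation}\label{scale}
|u^*|,\ |\nabla u^*|,\ |\nabla^2u^*|\le1\quad\text{a.e.},\qquad \Rey:=\nu^{-1}\ge3,\qquad L:=\log\Rey ,
\end{equation}
where derivatives are measured in operator norms. For a flow with thin boundary layers, this $\Rey$ is larger than the nominal Reynolds number.

\subsection{Picard and nonlinear residual preliminaries}

For $u\in u^*+V$, the nonlinear residual is $g(u)=-\nu\Delta u+u\cdot\nabla u-f\in V'$. The Picard iterate $q(u)\in u^*+V$ solves $-\nu\Delta q(u)+u\cdot\nabla q(u)=f$ in $V'$. Define $A,G:V\to V'$ and $K:V\to V$ by
\[
Av=-\nu\Delta v+u^*\cdot\nabla v,\qquad Gv=Av+v\cdot\nabla u^*,\qquad Kv=-A^{-1}(v\cdot\nabla u^*).
\]
Then $\|A^{-1}\|\le\Rey$, $\|A\|+\|G\|\le C$, $K$ is compact, and $G=A(I-K)$. We call $u^*$ \emph{nonsingular} if $G$ is invertible, and set
\[
\Gamma=\max\{1,\nu\|G^{-1}\|\}.
\]
The letter $P$ denotes a quantity of the form $(\Gamma\Rey)^C$, which may change from line to line.

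For $e\in V$, the function $\tilde e=q(u^*+e)-u^*$ satisfies $A\tilde e+e\cdot\nabla\tilde e=-e\cdot\nabla u^*$. Testing with $\tilde e$, and then applying $A^{-1}$, gives
\begin{equation}\label{qlin}
\|\nabla\tilde e\|\le C\Rey\|\nabla e\|,\qquad\|\nabla(\tilde e-Ke)\|\le C\Rey^2\|\nabla e\|^2 .
\end{equation}
We also have
\begin{equation}\label{glin}
g(u^*+e)=Ge+e\cdot\nabla e ,
\end{equation}
and therefore, at a nonsingular solution,
\begin{equation}\label{errb}
\|\nabla e\|\le2\Gamma\Rey\,\|g(u^*+e)\|_{V'}\qquad\text{if }\ \|\nabla e\|\le(2M\Gamma\Rey)^{-1}.
\end{equation}
This local bound takes the place of the small data estimate \cite[Lemma 3.1]{HR}.

\section{Convergence analysis of AAg with adaptive depth}\label{sec:up}

Algorithm \ref{alg} raises the depth by one at each step until the predicted residual $\gamma_{k+1}\|g(u_k)\|_{V'}$ meets a target, and then restarts. We call the steps between two restarts a \emph{cycle}. There are two safeguards. The least-squares problem has a small penalty, and an iterate that would make the history nearly dependent is replaced by an orthogonalized one. Every step uses one Picard solve.

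\begin{algorithm}[H]
\caption{Safeguarded AAg with adaptive depth}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $u_0$; set $s=0$
\FOR{$k=0,1,\dots$, while $r:=\|g(u_s)\|_{V'}>0$}
\STATE set the depth $m=k-s$ and compute $\tilde u_{k+1}=q(u_k)$
\STATE set $u_{k+1}=\hat u_{k+1}:=\sum_{j=s+1}^{k+1}\alpha_j\tilde u_j$, where $\alpha$ solves
\begin{equation}\label{ls}
\min_{\sum\alpha_j=1}\ \Big\|\sum_{j=s+1}^{k+1}\alpha_jg(\tilde u_j)\Big\|_{V'}^2+r^3\sum_{j=s+1}^{k+1}\alpha_j^2
\end{equation}
\IF{$\|\sum_j\alpha_jg(\tilde u_j)\|_{V'}\le r^{6/5}$}
\STATE restart by setting $s=k+1$
\ELSIF{$[u_{s+1}-u_s,\dots,u_{k+1}-u_s]:\mathbb R^{m+1}\to V$ has smallest singular value less than $r^{5/4}$}
\STATE replace $u_{k+1}$ by $u_s+rv$, where $v$ is a unit vector of $V$ orthogonal to $S=\operatorname{span}\{u_j-u_s:s<j\le k\}$ such that $\tilde u_{k+1}-u_s\in S+\mathbb Rv$
\ENDIF
\ENDFOR
\STATE \textbf{output:} the approximations $\hat u_{k+1}$
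\end{algorithmic}
\end{algorithm}

We first study the linearized problem, which is where the Reynolds number enters, and then the nonlinear iteration.

\subsection{The first order term}

Define the weight and norm
\[
W=\big(|u^*|+|\nabla u^*|^2+\nu^{2/3}\big)^{1/2},\qquad\|v\|_W=\|W^{1/2}v\| .
\]
The weight is small where the flow is nearly stagnant, and this lets us avoid any hypothesis on the zeros of $u^*$. The following is the main estimate of the paper.

\begin{lemma}\label{count}
Assume \eqref{scale}. The compact operator $T\phi=W^{1/2}A^{-1}(W^{1/2}\phi)$ on $L^2(\Omega)^3$ has at most $N=\lceil C\Rey\,L^2\rceil$ singular values that are $\ge1/32$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The next lemma converts this count into a polynomial degree. It allows a perturbation of $K$, which will absorb the nonlinearity.

\begin{lemma}\label{poly}
Let $u^*$ be nonsingular and satisfy \eqref{scale}. For $C_1$ sufficiently large, depending only on $\Omega$, set
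\begin{equation}\label{mstar}
m_*=\lceil C_1\Rey\,L^2\log(\Gamma\Rey)\rceil .
\end{equation}
Suppose $\tilde K:V\to V$ is linear and $\|\tilde K-K\|\le(\Gamma\Rey)^{-C_1}$. Then $\|(I-\tilde K)^{-1}\|\le C\Gamma\Rey$, and for each $m\ge m_*$ there is a real polynomial $Q$ of degree at most $m$ with $Q(1)=1$ and $\|Q(\tilde K)\|\le3^{-m}$.
\end{lemma}

\begin{proof}
The first claim follows from $(I-K)^{-1}=G^{-1}A$ and a Neumann series.

For $v\in V$, put $\phi=-W^{-1/2}v\cdot\nabla u^*$. Then $\|\phi\|\le\|v\|_W$, $\|Kv\|_W=\|T\phi\|$, and $\epsilon\|\nabla Kv\|\le\|v\|_W/32$ for a suitable $\epsilon=c\nu$. Give $V$ the Hilbert norm
\[
\|v\|_*^2=\|v\|_W^2+\epsilon^2\|\nabla v\|^2,\qquad c\nu\|\nabla v\|\le\|v\|_*\le C\|\nabla v\| .
\]
By Lemma \ref{count}, $\|Kv\|_*\le\|v\|_*/16$ on a closed subspace of codimension at most $N$, and hence $\|\tilde Kv\|_*\le\|v\|_*/8$ there. Splitting $V$ orthogonally, we obtain in this norm
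\[
\tilde K=K_0+YZ,\qquad\|K_0\|\le\tfrac18,\qquad Z:V\to\mathbb R^N,\ \ \|Z\|\le1,\qquad Y:\mathbb R^N\to V,\ \ \|Y\|\le P .
\]

Complexify, and for $|\mu|<8$ define the analytic functions
\begin{gather*}
F(\mu)=\mu(I-\mu K_0)^{-1}Y,\qquad D(\mu)=\det(I_N-ZF(\mu))=\sum_{j\ge0}d_j\mu^j,\\
R(\mu)=\big[D(\mu)I+F(\mu)\operatorname{adj}(I_N-ZF(\mu))Z\big](I-\mu K_0)^{-1}.
\end{gather*}
The $d_j$ are real. The Woodbury formula gives $R(\mu)=D(\mu)(I-\mu\tilde K)^{-1}$ for small $\mu$, and also
\[
(I_N-ZF(1))^{-1}=I_N+Z(I-\tilde K)^{-1}Y .
\]
Any $N\times N$ matrix $B$ satisfies $|\det B|\le\|B\|^N$ and $\|\operatorname{adj}B\|\le\|B\|^{N-1}$. Thus there is a number $\Lambda=P^N$ such that $|D|,\|R\|\le\Lambda$ on $|\mu|\le4$ and $|D(1)|\ge\Lambda^{-1}$.

Let $Q_0(z)=\sum_{j=0}^md_jz^{m-j}$. Then $Q_0(\tilde K)$ is the coefficient of $\mu^m$ in $R$, so Cauchy's estimates yield
\[
\|Q_0(\tilde K)\|\le\Lambda4^{-m},\qquad|Q_0(1)-D(1)|\le\Lambda4^{-m}.
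\]
Set $Q=Q_0/Q_0(1)$ and return to the norm of $V$. If $m\ge CN\log(\Gamma\Rey)$, then $|Q_0(1)|\ge(2\Lambda)^{-1}$ and $\|Q(\tilde K)\|\le C\Rey\,\Lambda^24^{-m}\le3^{-m}$.
\end{proof}

\subsection{AAg convergence for large data}

\begin{theorem}\label{upper}
Let $u^*$ be a nonsingular solution satisfying \eqref{scale}. There are constants $C_1,C_2$, depending only on $\Omega$, such that Algorithm \ref{alg} has the following properties whenever $\|\nabla(u_0-u^*)\|\le(\Gamma\Rey)^{-C_2}$, with $m_*$ given by \eqref{mstar}.
\begin{enumerate}
\item[(i)] In a cycle that starts with residual $r$, every step of depth $m\ge m_*$ satisfies
\[
\|g(\hat u_{k+1})\|_{V'}\le2^{-m}r+r^{7/6}.
\]
\item[(ii)] That cycle ends at depth at most $m_*+\lceil\log_2(1/r)\rceil$, with residual at most $r^{7/6}$.
\item[(iii)] The iterates converge to $u^*$, or stop there. The residual is halved within $m_*+1$ Picard solves. For $0<\varepsilon\le1/20$, it is reduced to $\varepsilon$ within
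$C\big(m_*\log\log(1/\varepsilon)+\log(1/\varepsilon)\big)$ solves.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\Gamma$ is bounded by a power of $\Rey$, then $m_*=O(\Rey\log^3\Rey)$. The solution need not be unique or dynamically stable, and the Picard iteration may diverge from it.
\end{remark}

\begin{proof}
Consider one cycle, indexed so that $s=0$ and $k=m$. Let $e_j,\tilde e_j,\hat e_j$ be the differences of $u_j,\tilde u_j,\hat u_j$ from $u^*$, and put $\bar m=m_*+\lceil\log_2(1/r)\rceil$. Assume that $e_0$ lies in the ball of \eqref{errb} and that $r$ is below a sufficiently high power of $(\Gamma\Rey)^{-1}$. Both hold in the first cycle if $C_2$ is large. In particular, we may assume $P\bar m\le r^{-1/100}$ for each of the finitely many quantities $P$ below. We consider steps with $m\le\bar m$, and write $\Theta_m^2$ for the minimum in \eqref{ls}.

\emph{Step 1: the higher order terms.} By \eqref{qlin}--\eqref{errb}, $\|\nabla e_0\|+\|g(\tilde u_1)\|_{V'}\le Pr$. Comparison with $\alpha=(1,0,\dots,0)$ gives $\Theta_m\le Pr$, and the penalty then gives $\sum|\alpha_j|\le P\bar mr^{-1/2}$. From \eqref{glin},
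\begin{equation}\label{id}
G\hat e_{m+1}=\sum_j\alpha_jg(\tilde u_j)-\sum_j\alpha_j\tilde e_j\cdot\nabla\tilde e_j .
\end{equation}
Fix $P_0=(\Gamma\Rey)^C$ so that $P_0r$ bounds both $\|\nabla e_0\|+r$ and all the numbers $\Gamma\Rey(\Theta_m+r)$. Suppose that $\|\nabla e_j\|\le P_0r$ for $j\le m$. By \eqref{qlin}, the last sum in \eqref{id} has norm at most $P\bar mr^{3/2}\le r^{4/3}$, and so $\|\nabla\hat e_{m+1}\|\le P_0r$. A replaced iterate obeys the same bound. By induction and \eqref{glin},
\begin{equation}\label{hot}
\|\nabla e_j\|+\|\nabla\tilde e_j\|+\|\nabla\hat e_j\|\le Pr\quad(1\le j\le m+1),\qquad
\Big\|g(\hat u_{m+1})-\sum_j\alpha_jg(\tilde u_j)\Big\|_{V'}\le2r^{4/3}.
\end{equation}

\emph{Step 2: the history contains a Krylov space.} Suppose the cycle reaches depth $m$, and let $S_j=\operatorname{span}\{u_i-u_0:1\le i\le j\}$. A replacement appends an orthogonal column of length $r\ge r^{5/4}$. Hence all singular values of $[u_1-u_0,\dots,u_m-u_0]$ are at least $r^{5/4}$.

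We claim that $\tilde u_j-u_0\in S_j$ for $1\le j\le m$. If $u_j$ was replaced, this holds by construction. Otherwise, by induction, $u_j-u_0\in\alpha_j(\tilde u_j-u_0)+S_{j-1}$, and $\alpha_j\ne0$ because $u_j-u_0\notin S_{j-1}$. This proves the claim.

Define a linear operator by
\[
\tilde K(u_j-u_0)=\tilde u_{j+1}-\tilde u_1\quad(1\le j\le m),\qquad\tilde K=K\ \text{ on }S_m^\perp .
\]
By \eqref{qlin} and \eqref{hot}, $(\tilde K-K)(u_j-u_0)$ has norm at most $Pr^2$. Therefore
\begin{equation}\label{Kt}
\|\tilde K-K\|\le P\bar mr^{3/4}\le r^{2/3}.
\end{equation}
Put $w=\tilde u_1-u_0$. The claim gives $\tilde KS_j\subset S_{j+1}$ for $j<m$, and so $\tilde K^iw\in S_m$ for $0\le i<m$.

\emph{Step 3: the gain.} Let $m\ge m_*$, and take $Q$ from Lemma \ref{poly}. Since $Q(1)=1$,
\[
y=(I-\tilde K)^{-1}(I-Q(\tilde K))w
\]
belongs to $S_m$, and $\|\nabla y\|\le Pr$. Write $y=\sum_{j=1}^m\beta_{j+1}(u_j-u_0)$, and choose $\beta_1$ so that $\sum_{j=1}^{m+1}\beta_j=1$. Then $\sum|\beta_j|\le P\bar mr^{-1/4}$, and
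\begin{align*}
\sum_j\beta_j\tilde e_j&=e_0+w+\tilde Ky=(e_0+y)+Q(\tilde K)w,\\
(I-\tilde K)(e_0+y)&=(\tilde e_1-\tilde Ke_0)-Q(\tilde K)w .
\end{align*}
With \eqref{qlin} and \eqref{Kt}, these identities show that $\sum\beta_j\tilde e_j$ has norm at most $P(3^{-m}r+r^{5/3})$. Inserting $\beta$ in \eqref{ls} and using \eqref{glin}, we find
\begin{equation}\label{gain}
\Theta_m\le P3^{-m}r+P\bar mr^{5/4}\le2^{-m}r+\tfrac12r^{6/5}.
\end{equation}
Here $P$ does not depend on $C_1$, which we choose so that $(3/2)^{m_*}\ge P$.

Part (i) follows from \eqref{gain} and \eqref{hot}. If depth $\bar m$ is reached, then \eqref{gain} triggers a restart. At any restart, the residual is at most $r^{6/5}+2r^{4/3}\le r^{7/6}$, which proves (ii). The error is then at most $P_0r$, so the next cycle again satisfies our assumptions. Convergence follows from \eqref{hot}, and halving from (i) and (ii). Finally, at most $C\log\log(1/\varepsilon)$ cycles start with $r>\varepsilon$, and their values of $\log(1/r)$ sum to at most $7\log(1/\varepsilon)$. This proves (iii).
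\end{proof}

\section{A lower bound for AAg, AA and NGMRES}\label{sec:low}

\subsection{Model problem setup}

Let $\Omega=\{x_1^2+x_2^2<1\}$, with period $2\pi$ in $z=x_3$. Take $f=0$ and let the no-slip wall rotate at unit speed. The solution is the rigid rotation $u^*=(-x_2,x_1,0)$. It satisfies \eqref{scale}, and $\Rey$ is the usual rotational Reynolds number. Since $v\cdot\nabla u^*=\ez\times v$ is pointwise orthogonal to $v$,
\[
(Gv,v)=(g(u^*+v),v)=\nu\|\nabla v\|^2\qquad(v\in V).
\]
Thus $\Gamma=1$, the solution is unique for every $\Rey$, and
\begin{equation}\label{glob}
\|\nabla(u-u^*)\|\le\nu^{-1}\|g(u)\|_{V'}\qquad\text{for all }u\in u^*+V.
\end{equation}

We consider all sequences of the form
\begin{equation}\label{class}
u_{k+1}=\sum_{j=0}^k\big(a_{kj}u_j+b_{kj}q(u_j)\big),\qquad\sum_{j=0}^k(a_{kj}+b_{kj})=1,\qquad|a_{kj}|,|b_{kj}|\le\bar\alpha .
\end{equation}
The real coefficients may be chosen by any rule, even with knowledge of $u^*$. Under the coefficient bound assumed in \cite{HR,HRX,TK}, this class contains AAg, AA and NGMRES with arbitrary depths and restarts.

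\subsection{The spectrum of the Picard derivative}

Damped inertial waves give $K$ a two-dimensional cloud of eigenvalues around the point $1$.

\begin{lemma}\label{eig}
There are absolute constants $r_0\in(0,1/8]$ and $C_0$ such that the following holds for the rotating pipe when $\Rey$ is large. Every $\lambda_0\in\mathbb C$ with $|\lambda_0-1|\le r_0$ and $|\Im\lambda_0|\ge\sqrt\nu$ lies within $C_0(\nu/|\Im\lambda_0|)^{1/2}$ of an eigenvalue of $K$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Polynomials of degree somewhat below $\Rey$ obey an approximate maximum principle on this cloud.

\begin{lemma}\label{maxp}
For the rotating pipe with $\Rey$ large, there are a set $\mathcal Z$ of at most $\Rey$ nonzero eigenvalues of $K$ and an integer $n\ge c\,\Rey/L^3$ such that $\max_{\mathcal Z}|Q|>1/2$ for every polynomial $Q$ of degree at most $n$ with $Q(1)=1$.
\end{lemma}

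\begin{proof}
Let $\rho=c_1/L$, with $c_1$ to be chosen, and set $\sigma=12C_0\sqrt{\nu/\rho}$ and $n=\lfloor(\rho/\sigma)^2/200\rfloor$. For each point $\lambda_0$ of the grid $\sigma(\mathbb Z+i\mathbb Z)$ with $|\lambda_0-1|\le r_0$ and $|\Im\lambda_0|\ge\rho/8$, Lemma \ref{eig} supplies an eigenvalue within $\sigma/4$. These eigenvalues form $\mathcal Z$. They are at least $\sigma/2$ apart, and $|\mathcal Z|\le\sigma^{-2}\le\Rey$. If $|z-1|\le r_0/2$, then the disc $D(z,\rho/2)$ contains at least $(\rho/\sigma)^2/100$ of them. To see this, count the grid points in $D(z\pm i\rho/4,\rho/8)$, choosing the sign that moves away from the real axis.

Suppose that $U=\log(2|Q|)\le0$ on $\mathcal Z$. Lagrange interpolation at $n+1$ points of $\mathcal Z$ gives
\begin{equation}\label{crude}
U(z)\le\log\big((n+1)(2/\sigma)^n\big)\le\Rey^2\qquad(|z-1|\le r_0).
\end{equation}

Let $|z-1|\le r_0/2$ with $U(z)>0$, and let $\bar U$ be the maximum of $U$ on the closure of $D(z,\rho)$. Dividing $Q$ by its Blaschke product in this disc writes $\bar U-U$ as a nonnegative harmonic function plus a sum of Green's functions, with poles at the zeros of $Q$. Let $\mathcal Y$ consist of the points of $\mathcal Z\cap D(z,\rho/2)$ at distance at least $\sigma/4$ from every zero. Each zero excludes at most one point, so $|\mathcal Y|\ge(\rho/\sigma)^2/200$.

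We claim that each summand $\varphi$ has mean value on $\mathcal Y$ at most $C_3\varphi(z)$, with $C_3>1$ absolute. For the harmonic part, and for poles outside $D(z,3\rho/4)$, this is Harnack's inequality. For a pole $\zeta\in D(z,3\rho/4)$, we have $\varphi(z)\ge\log(4/3)$ and $\varphi(y)\le2\rho/|y-\zeta|$. The discs $D(y,\sigma/4)$, $y\in\mathcal Y$, are disjoint, and their points $y'$ satisfy $|y'-\zeta|\le2|y-\zeta|$. Hence
\[
\sum_{y\in\mathcal Y}\varphi(y)\le\frac{C\rho}{\sigma^2}\int_{D(\zeta,2\rho)}\frac{dA(y')}{|y'-\zeta|}\le C\frac{\rho^2}{\sigma^2}\le C|\mathcal Y| ,
\]
which proves the claim.

Summing, and using $U\le0$ on $\mathcal Y$, gives $\bar U\le C_3(\bar U-U(z))$. So within distance $\rho$ of $z$ there is a point where $U\ge\frac{C_3}{C_3-1}U(z)$. Start from $U(1)=\log2$ and repeat this $\lfloor r_0L/(2c_1)\rfloor$ times. For a small absolute $c_1$, the result contradicts \eqref{crude}.
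\end{proof}

\subsection{Iteration count for general extrapolations}

\begin{theorem}\label{lower}
There are absolute constants $c,\Rey_0>0$ such that, for the rotating pipe with $\Rey\ge\Rey_0$, some nonzero $h\in V$ has the following property. For every $\bar\alpha$ there is $t_0>0$, depending on $\bar\alpha$ and $\Rey$, such that every sequence \eqref{class} with $u_0=u^*+th$ and $0<t<t_0$ satisfies
\[
\|g(u_k)\|_{V'}>\tfrac12\|g(u_0)\|_{V'}\qquad\text{for all }k\le c\,\Rey/\log^4\Rey .
\]
For small $t$, the same inequality holds for the outputs $\hat u_k$ of Algorithm \ref{alg}, with no assumption on its coefficients.
\end{theorem}

\begin{remark}
In \cite{HR}, the missing ingredient for large data is identified as an extension of Lemma 3.1 there, which bounds differences of iterates by residuals. By \eqref{glob}, that bound holds for the rotating pipe at every $\Rey$, with constant $\nu^{-1}$. The delay in Theorem \ref{lower} comes entirely from the first order term.
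\end{remark}

\begin{remark}
This mechanism is three-dimensional. For rigid rotation in a planar disc, $\ez\times v$ is a gradient for every $v\in V$, and so $K=0$.
\end{remark}

\begin{proof}
Give $V$ the Hilbert norm $|v|_G=\|Gv\|_{V'}$, and let $\mathcal Q_j$ be the set of real polynomials of degree at most $j$ with $Q(1)=1$.

\emph{Step 1: the choice of $h$.} Since $K$ is compact, each $\lambda\in\mathcal Z$ has a nonzero bounded real-linear functional $\Psi_\lambda:V\to\mathbb C$ with $\Psi_\lambda(Kv)=\lambda\Psi_\lambda(v)$. Multiply it by a complex number so that both it and its real part have norm one. Let the unit vector $x_\lambda$ represent the real part.

Choose signs that maximize the norm of $x=\sum_\lambda\pm x_\lambda$. Changing one sign cannot increase this norm, so $|\langle x,x_\lambda\rangle_G|\ge1$ for every $\lambda$. Also $0<|x|_G\le\Rey$. Lemma \ref{maxp} now gives
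\begin{equation}\label{plank}
|Q(K)x|_G\ge\max_{\lambda\in\mathcal Z}|Q(\lambda)||\Psi_\lambda(x)|>\frac{|x|_G}{2\Rey}\qquad(Q\in\mathcal Q_n).
\end{equation}
Let $j=\lceil\log(2\Rey)/\log(3/2)\rceil$ and $n_*=\lfloor n/j\rfloor\ge c\,\Rey/L^4$. If every $v$ admitted a $Q\in\mathcal Q_{n_*}$ with $|Q(K)v|_G\le\frac23|v|_G$, then applying this $j$ times from $x$ would contradict \eqref{plank}. Hence there is $h$ with $|h|_G=1$ and
\begin{equation}\label{bad}
|Q(K)h|_G>\tfrac23\qquad(Q\in\mathcal Q_{n_*}).
\end{equation}

\emph{Step 2: the sequences \eqref{class}.} Induction with \eqref{qlin} shows that, for $k\le n_*$,
\[
u_k-u^*=tQ_k(K)h+O(t^2),\qquad Q_k\in\mathcal Q_k .
\]
The coefficients of $Q_k$ and the implied constant are bounded in terms of $\bar\alpha$ and $\Rey$. By \eqref{glin} and \eqref{bad}, $\|g(u_k)\|_{V'}\ge\frac23t-O(t^2)$, whereas $\|g(u_0)\|_{V'}=t+O(t^2)$. This proves the first assertion.

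\emph{Step 3: Algorithm \ref{alg}.} The vectors $h,Kh,\dots,K^{n_*}h$ are independent. Indeed, $I-K$ is invertible, so factors $1-z$ can be removed from any polynomial annihilating $h$, and the rescaled remainder would violate \eqref{bad}.

Suppose the first cycle reaches depth $m<n_*$, and use the notation of the proof of Theorem \ref{upper}. By \eqref{qlin} and \eqref{Kt}, as $t\to0$,
\[
t^{-1}\tilde K^iw\to-K^i(I-K)h\qquad(0\le i\le m),
\]
and these limits are independent. The vectors $\tilde K^iw$ lie in $S_m+\mathbb R(\tilde u_{m+1}-u_0)$, which has dimension at most $m+1$, so they form a basis of it. This space contains $\hat u_{m+1}-u_0$, which is $O(t)$ by \eqref{hot} and therefore has bounded coordinates in that basis. It follows that $\hat u_{m+1}-u^*=tQ(K)h+o(t)$ with $Q\in\mathcal Q_{m+1}$. Its residual is thus at least $\frac23t-o(t)$. This also excludes a restart, by Theorem \ref{upper}(ii), and induction on $m$ finishes the proof.
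\end{proof}

\section{Conclusions}\label{sec:con}

For nonsingular 3D flows in $W^{2,\infty}$ whose inverse Jacobian is polynomially bounded, the worst-case number of accelerated Picard steps needed to halve a small residual is linear in $\Rey$, up to logarithms. A safeguarded AAg method attains this count without being given $\Gamma$ or the required depth. No depth strategy or optimization norm can improve the exponent while keeping the coefficients bounded.

The results are local and concern exact Picard solves for the continuous equations. The lower bound counts steps. It therefore bounds the cycle length of a restarted method that halves the residual in every cycle, but it does not exclude slow convergence with a short sliding window. Natural next questions are the sharp exponent in 2D, estimates for finite element discretizations, and bounds in terms of the nominal Reynolds number for flows with boundary layers.

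\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{count}]
Write $u=u^*$. From \eqref{scale} we have $|\nabla(W^2)|\le3|\nabla u|$, and so
\begin{equation}\label{W}
\nu^{1/3}\le W<2,\qquad|\nabla u|\le W,\qquad|u|\le W^2,\qquad|\nabla W|\le\tfrac32 .
\end{equation}
Let $\Xi(t)=\operatorname{sgn}(t)\log(1+\nu^{-2/3}|t|)$. For each component $u_i$, integration by parts gives
\[
\int_\Omega\frac{|\nabla u_i|^2}{|u_i|+\nu^{2/3}}=-\int_\Omega\Xi(u_i)\Delta u_i+\int_{\partial\Omega}\Xi(u_i)\partial_nu_i\le CL .
\]
Consequently,
\begin{equation}\label{Wint}
\int_\Omega\frac{W^2}{|u|+\nu^{2/3}}\le CL .
\end{equation}

Let $E$ be a finite dimensional space on which $\|T\phi\|\ge\|\phi\|/32$. We must bound $\dim E$. For $\phi\in E$, let $v=A^{-1}(W^{1/2}\phi)$. The map $\phi\mapsto v$ is injective, and
\begin{equation}\label{energy}
\|\phi\|\le32\|v\|_W,\qquad\nu\|\nabla v\|^2=(\phi,W^{1/2}v)\le32\|v\|_W^2 .
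\end{equation}
Let $\eta\in(0,1/18]$ be a parameter to be fixed. Constants $C$ are independent of $\eta$, while $C_\eta$ may depend on it. Put $\delta_0=\eta\sqrt\nu$ and $\Omega'=\{d>\delta_0\}$.

\emph{Step 1: controlling the pressure.} There is a mean-zero $p$, linear in $\phi$, with
\[
-\nu\Delta v+u\cdot\nabla v+\nabla p=W^{1/2}\phi .
\]
By \eqref{lip} and \eqref{energy}, $\|p\|\le C\nu^{-1/2}\|v\|_W$. Both $u$ and $v$ are divergence-free, so $\nabla\cdot(u\cdot\nabla v)=\nabla\cdot(v\cdot\nabla u)$. Thus
\[
\Delta p=\nabla\cdot F,\qquad F=W^{1/2}\phi-v\cdot\nabla u,\qquad\|W^{-1/2}F\|\le33\|v\|_W .
\]

Let $r(x)=\frac1{10}\min\{d(x),\nu^{1/3}\}$. By Vitali's lemma, $\Omega'$ is covered by balls $B_i=B(x_i,r(x_i))$, with $x_i\in\Omega'$, such that the balls $\frac15B_i$ are disjoint. On $2B_i\subset\Omega$, each of $d,r,W$ is within a factor $2$ of its value at $x_i$. Hence the $2B_i$ have bounded overlap. By \eqref{lip}, their number is at most
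\[
C\int_{\{d>\delta_0/2\}}r^{-3}\le C(\nu^{-1}+\delta_0^{-2})\le C_\eta\Rey .
\]

On $2B_i$, write $p=p_i+h_i$, where $p_i\in H_0^1(2B_i)$ solves $\Delta p_i=\nabla\cdot F$. Then $h_i$ is harmonic, and
\[
\|\nabla p_i\|_{2B_i}\le\|F\|_{2B_i},\qquad\|h_i\|_{2B_i}\le\|p\|_{2B_i}+C\|F\|_{2B_i}.
\]
Require all terms of degree less than $n$ in the harmonic expansion of $h_i$ at $x_i$ to vanish. This imposes $n^2$ linear conditions on $\phi$ for each ball. Caccioppoli's inequality and orthogonality of spherical harmonics then give
\[
\|\nabla h_i\|_{B_i}\le C\delta_0^{-1}\|h_i\|_{\frac32B_i}\le C\delta_0^{-1}(3/4)^n\|h_i\|_{2B_i}.
\]
With $n=\lceil C_\eta L\rceil$, we obtain $\sum_i\|W^{-1/2}\nabla h_i\|_{B_i}^2\le\|v\|_W^2$. So on a subspace $E_1\subset E$ of codimension at most $C_\eta\Rey\,L^2$, the function $H=W^{1/2}\phi-\nabla p$ satisfies
\begin{equation}\label{transport}
u\cdot\nabla v=\nu\Delta v+H\ \text{ in }\Omega',\qquad\|W^{-1/2}H\|_{\Omega'}\le C\|v\|_W .
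\end{equation}

\emph{Step 2: averaging over stream tubes.} For $w\in\{1,\frac12,\frac14,\dots\}$ with $w>\nu^{1/3}/2$, set $\delta=\eta\sqrt{\nu/w}$, so that $\delta_0\le\delta\le3\eta w$. Define
\[
\Omega_w=\{w\le W<2w,\ d\ge8\delta\},\qquad U_w=\Omega'\cap\{w/2\le W\le3w\}.
\]
For $x\in\Omega_w$, let
\[
R=\tfrac13\min\{w,d(x)\},\qquad\tau=\eta^2\min\{1/w,\ d(x)/|u(x)|\}.
\]
By \eqref{W}, $B(x,R)\subset U_w$, $\delta\le R/2$ and $\tau|u(x)|\le12\eta^2R$. Let $X_t(x)$ be the trajectory of $u$ starting at $x$. Since $|\nabla u|\le3w$ on $B(x,R)$, Gronwall's inequality shows that for $0\le t\le\tau$,
\begin{equation}\label{traj}
|u(X_t(x))-u(x)|\le\tfrac12|u(x)|,\qquad|X_t(x)-x|\le18\eta^2R\le R/2 .
\end{equation}
In particular $B(X_t(x),\delta)\subset U_w$.

Let $\varphi_\delta\ge0$ be a standard mollifier supported in $B(0,\delta)$, and $v_\delta=\varphi_\delta*v$. Define
\[
\mathcal Sv(x)=\frac1\tau\int_0^\tau v_\delta(X_t(x))\,dt\quad(x\in\Omega_w),\qquad\mathcal Sv=0\ \text{ outside }\bigcup_w\Omega_w .
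\]
We claim that $\mathcal Sv$ is close to $v$ when $\phi\in E_1$. At a point $y$ of one of these trajectories,
\[
u\cdot\nabla v_\delta(y)=\varphi_\delta*(u\cdot\nabla v)(y)+\int\varphi_\delta(y-y')\,(u(y)-u(y'))\cdot\nabla v(y')\,dy' .
\]
By \eqref{transport}, the modulus of this expression is at most $\Phi(y)$, where
\[
\Phi=\varphi_\delta*(\mathbf 1_{U_w}|H|)+C\big(\nu|\nabla\varphi_\delta|+w\delta\varphi_\delta\big)*(\mathbf 1_{U_w}|\nabla v|).
\]
Young's inequality gives $\|\Phi\|\le\|H\|_{U_w}+C\eta^{-1}\sqrt{\nu w}\,\|\nabla v\|_{U_w}$.

Now $|\mathcal Sv(x)-v_\delta(x)|\le\int_0^\tau\Phi(X_t(x))\,dt$. For fixed $t$, the map $X_t$ is injective and preserves volume wherever it is defined. Minkowski's inequality therefore gives $\|\mathcal Sv-v_\delta\|_{\Omega_w}\le\eta^2w^{-1}\|\Phi\|$. Together with $\|v-v_\delta\|_{\Omega_w}\le\delta\|\nabla v\|_{U_w}$, this yields
\[
\|W^{1/2}(v-\mathcal Sv)\|_{\Omega_w}\le C\eta\big(\sqrt\nu\|\nabla v\|_{U_w}+\|W^{-1/2}H\|_{U_w}\big).
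\]
Each point belongs to at most three of the sets $U_w$. Outside $\bigcup_w\Omega_w$ we have $W\le128\eta^2\nu/d^2$, so the Hardy inequality in \eqref{lip} bounds the integral of $W|v|^2$ there by $C\eta^2\nu\|\nabla v\|^2$. Summing squares and using \eqref{energy} and \eqref{transport}, we get $\|v-\mathcal Sv\|_W\le C\eta\|v\|_W$.

Fix $\eta$ so that $C\eta\le1/2$. Then $\|\mathcal Sv\|_W\ge\frac12\|v\|_W$ on a space of dimension $\dim E_1$. Hence
\begin{equation}\label{HS}
\dim E_1\le4\|\mathcal S\|_{HS}^2 ,
\end{equation}
where the Hilbert--Schmidt norm is taken on $L^2(\Omega;W\,dx)^3$.

\emph{Step 3: counting the tubes.} For $x\in\Omega_w$, the kernel of $\mathcal S$ is
$\mathcal S(x,y)=\tau^{-1}\int_0^\tau\varphi_\delta(X_t(x)-y)\,dt$.
It is nonnegative and has integral one in $y$, and $W(x)\le4W(y)$ on its support. By \eqref{traj}, the trajectory spends time at most $4\delta/|u(x)|$ in any ball of radius $\delta$. Using $\tau|u|=\eta^2\min\{|u|/w,d\}$ and $\sqrt{\nu w}\ge\nu^{2/3}/2$, we find
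\[
\sup_y\mathcal S(x,y)\le\frac{C}{\delta^2\max\{\delta,\tau|u(x)|\}}\le\frac{C_\eta}{\nu}\left(\frac{W(x)^2}{|u(x)|+\nu^{2/3}}+\frac1{d(x)}\right).
\]
Therefore, by \eqref{Wint} and \eqref{lip},
\[
\|\mathcal S\|_{HS}^2=3\iint\frac{W(x)}{W(y)}\mathcal S(x,y)^2\,dy\,dx\le12\int_{\Omega'}\sup_y\mathcal S(x,y)\,dx\le C_\eta\Rey\,L .
\]
Combining this with \eqref{HS} and the codimension of $E_1$ proves $\dim E\le C\Rey\,L^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{eig}]
\emph{Step 1: exact solutions in the interior.} Use cylindrical coordinates $(\varrho,\theta,z)$. For an integer $\ell\ge1$ and nonzero complex $a,b$ with $b^2=a^2+\ell^2$, let
\[
\psi=J_1(a\varrho)e^{i\theta+i\ell z},\qquad H=a^{-2}\big(\nabla\times\nabla\times(\psi\ez)+b\,\nabla\times(\psi\ez)\big),
\]
where $J_1$ is the Bessel function. Since $-\Delta\psi=b^2\psi$, the smooth field $H$ satisfies $\nabla\times H=bH$, $\nabla\cdot H=0$ and $H\cdot\ez=\psi$. Apart from the factor $e^{i\theta+i\ell z}$, its cylindrical components on the wall are
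\[
\mathbf t(a,b)=\Big(\frac{i\ell}aJ_1'(a)+\frac{ib}{a^2}J_1(a),\ \ -\frac baJ_1'(a)-\frac\ell{a^2}J_1(a),\ \ J_1(a)\Big).
\]
We have $u^*\cdot\nabla H=iH+\ez\times H$. The identity $\nabla(H\cdot\ez)=\partial_zH+\ez\times(\nabla\times H)$ gives $\ez\times H=(\nabla\psi-i\ell H)/b$. Hence, for $\omega\in\mathbb C$,
\[
-\nu\Delta H+u^*\cdot\nabla H+(\omega-1)H\cdot\nabla u^*=\Big(\nu b^2+i-\frac{i\omega\ell}b\Big)H+\frac\omega b\nabla\psi .
\]
The right side is a gradient when $\nu b^3+ib=i\omega\ell$, that is, when
\begin{equation}\label{disp}
\omega=\omega(a,\ell):=\frac b\ell\,(1-i\nu b^2).
\end{equation}

\emph{Step 2: the no-slip condition.} Let $\ell$ be large and $\sqrt\nu\,\ell$ small, both in terms of absolute constants. Let $a_0\in[\ell,3\ell]$ belong to $\frac{3\pi}4+\pi\mathbb Z$. For $|a-a_0|\le1$, put $b=\sqrt{a^2+\ell^2}$ and define $\omega$ by \eqref{disp}. All square roots are principal. The other two roots of the cubic are
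\[
b_\pm=-\tfrac b2\pm\nu^{-1/2}\sqrt{-i-\tfrac34\nu b^2},\qquad\text{and we set }\ a_\pm=\sqrt{b_\pm^2-\ell^2}.
\]
These are analytic in $a$, with $\sqrt\nu\,b_\pm=\pm e^{-i\pi/4}+O(\sqrt\nu\ell)$ and $\sqrt\nu\,a_\pm=e^{-i\pi/4}+O(\sqrt\nu\ell)$.

For $|\arg a|\le\pi/2$, $|a|\to\infty$ and $\chi=a-3\pi/4$, we have \cite[\S9.2]{AS}
\[
\sqrt{\pi a/2}\,J_1(a)=\cos\chi+O(e^{|\Im a|}/|a|),\qquad\sqrt{\pi a/2}\,J_1'(a)=-\sin\chi+O(e^{|\Im a|}/|a|).
\]
In particular $J_1(a_\pm)\ne0$ and $J_1'(a_\pm)/J_1(a_\pm)=i+O(\sqrt\nu)$, so that
\[
\mathbf t(a_\pm,b_\pm)/J_1(a_\pm)=(0,\mp i,1)+O(\sqrt\nu\ell).
\]
The vector $\sqrt{\pi a/2}\,\mathbf t(a,b)$ is bounded, and its first component is $-(i\ell/a)\sin\chi+O(1/\ell)$. The determinant of this vector and the preceding two is therefore
\[
-\frac{2\ell}a\sin\chi+O(\ell^{-1}+\sqrt\nu\ell).
\]
The leading term vanishes at $a_0$, and its modulus on $|a-a_0|=1$ is bounded below by an absolute constant. By Rouch\'e's theorem, the determinant has a zero with $|a-a_0|<1$.

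At this zero, a nontrivial combination $v$ of the three fields vanishes on the wall. It is nonzero because the fields have distinct curl eigenvalues $b,b_+,b_-$. Thus $v$ belongs to the complexification of $V$, and Step 1 gives $v=(\omega-1)Kv$. So $1/(\omega-1)$ is an eigenvalue of $K$.

\emph{Step 3: density.} Since $K$ is real, we may assume $y=\Im\lambda_0\ge\sqrt\nu$. Write $1+1/\lambda_0=\xi-i\zeta$, so that $|\xi-2|\le1/7$ and $\zeta=y/|\lambda_0|^2$. The real numbers
\[
\ell'=\sqrt{\zeta/(\nu\xi^3)},\qquad a'=\ell'\sqrt{\xi^2-1}\in[\tfrac32\ell',2\ell']
\]
satisfy $\omega(a',\ell')=1+1/\lambda_0$, and $\ell'$ is comparable to $\sqrt{y/\nu}$. If $r_0$ is small and $\Rey$ is large, Step 2 applies to the integer $\ell$ nearest $\ell'$, and provides a zero $a$ with $|a-a'|\le3$. Between $(a,\ell)$ and $(a',\ell')$, the gradient of \eqref{disp} is $O(1/\ell'+\nu\ell')=O(1/\ell')$. Hence $|\omega(a,\ell)-1-1/\lambda_0|\le C\sqrt{\nu/y}$, and the lemma follows on taking reciprocals.
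\end{proof}

\end{document}
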